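# The Price of Binding: Exact Bandwidth–Capacity Laws for Multi-Modal Associative Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-modal memory with split banks has to combine evidence that is too weak in any single modality. Consensus attention does this by exchanging one score per stored prototype, whereas bottleneck architectures exchange a few vectors. We determine what any architecture can achieve between these extremes, at any depth and with unlimited local computation. First, a workspace of $B$ bits can essentially only retrieve a prototype that some modality already ranks in its own top $O(B)$. This holds at every finite size and for correlated banks. Second, at exponential load we find the exact capacity of every network of two-way links, as a max–min formula over cuts. Third, we find the exact capacity of a workspace to which the modalities have unequal access. There, a bank that is independent of the cue can raise the capacity by vetoing distractors. In particular, with subexponential bandwidth, $L$ modalities have the capacity of the best one alone. To approach the capacity of full consensus on $K$ prototypes, $L$ independent and equally informative modalities need $K^{1-1/L+o(1)}$ bits per query.

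## 1 Introduction

Binding is the task of making several modalities retrieve the same, correct item. In the Multi-modal Transformer Associative Memory (mTAM) of Agliari et al. (2026a), each of $L$ modalities holds its own bank of $K$ keys. Their Consensus Split-Bank Attention (CSA) adds the $L$ score vectors and applies one softmax, in order to exclude *chimeric states*, in which modalities select different prototypes. They compare CSA with three baselines and derive a topology-dependent critical load for it. This leaves open whether a global consensus is necessary.

Agreement alone is cheap, since one modality can impose its guess with $\log_2K$ bits. CSA exchanges $LK$ numbers per step, and $K$ is exponential in the dimension at the loads of interest (Lucibello & Mézard, 2024; Agliari et al., 2026b). Attention bottlenecks (Nagrani et al., 2021) and shared workspaces (Goyal et al., 2022) exchange a few vectors. Could a deep enough network of that kind match CSA? If not, what is the best possible load on a given graph?

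With free communication, the capacity is a mutual information (Willems et al., 2003). Shortlist algorithms reduce the traffic (Fagin, 1999; Amiraz et al., 2022). Lower bounds for finding a planted coordinate are known when the parties' background data are independent (Shamir, 2014; Braverman et al., 2016; Garg et al., 2026), and for set disjointness with unequal set sizes (Lovett & Zhang, 2023). Topology-dependent bounds are known for worst-case inputs (Chattopadhyay et al., 2014). These results do not determine the capacity of a network. They also do not cover correlated banks, which the graph mixing in mTAM produces even from independent keys.

We answer both questions. Re-ranking per-modality shortlists is optimal among all architectures (Theorem 1). For independent banks, this survives a bounded amount of joint training (Theorem 2). We then give the exact critical load of every network of two-way links (Theorem 3) and of every workspace with per-modality budgets (Theorem 4). Above these loads, the retrieval probability of every architecture tends to zero. Notation is collected in Appendix B.

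## 2 The Split-Bank Framework

There are $L\ge2$ modalities. The prototypes $k_\mu=(k_\mu^{(1)},\dots,k_\mu^{(L)})$, $\mu\in[K]$, are i.i.d. with law $\mathsf P$. Modality $a$ holds the bank $(k^{(a)}_\mu)_{\mu\le K}$. A target $\mu^*$ is uniform on $[K]$, and a fixed noise channel turns $k_{\mu^*}$ into a cue $z$.

For $S\subseteq[L]$, let $\Lambda_S(k^S,z)$ be the density of the joint law of $(k^S_{\mu^*},z)$ with respect to the product of its two marginals. We assume that it exists. Written without arguments, $\Lambda_S$ is evaluated at the target.

The posterior that modality $a$ can form on its own is proportional to $\Lambda_a(k_\mu^{(a)},z)$. The *best single-modality rank* of the target is

$$R:=\min_a\ \#\{\mu:\Lambda_a(k_\mu^{(a)},z)\ge\Lambda_a(k_{\mu^*}^{(a)},z)\}.$$

**Architectures.** An architecture runs for any finite number of rounds. In each round, a modality sends finite messages that are arbitrary measurable functions of its bank, the whole cue and the messages it has received. At the end, modality 1 outputs an index $\hat\mu$. Randomized architectures are covered by fixing their seed.

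In a *workspace*, everyone sees every message, including $\hat\mu$. A workspace has *bandwidth* $B\ge1$ if, for each cue, its complete record takes at most $2^B$ values. At finite precision, this class includes CSA, its three baselines, and every bottleneck or cross-attention network whose branches each hold one bank.

**Correlated banks.** We say that $\mathsf P$ has *sharing constant* $\kappa$ if there is a latent variable $W$, given which the $L$ keys of a prototype $k$ are independent, such that

$$\operatorname{Var}f(k)\le\kappa\,\mathbb E\operatorname{Var}(f(k)\mid W)\qquad\text{for all }f\in L^2(\mathsf P).\tag{1}$$

The standard ensembles have constants that do not depend on the key dimension $d$ (Appendix C.1):

- Independent banks have $\kappa=1$.
- Gaussian keys $\mathcal N(0,M\otimes I_d)$ with $M\succ0$ have $\kappa=\lambda_{\max}(M)/\lambda_{\min}(M)$.
- Keys with i.i.d. coordinates, whose joint law $P_X$ has full support on a finite product alphabet, have $\kappa=\max P_X/\min P_X$.

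**Theorem 1** (Shortlist Principle)**.** *For every workspace architecture of bandwidth $B$ and every integer $N\ge1$,*

$$\mathbb P(\hat\mu=\mu^*,\ R>N)\le\frac{18\,\kappa L^2B}{N}.$$

Consider the rule that pools the top $N$ indices of each modality, collects their keys, and returns the most probable pooled index. It posts at most $L^2N$ keys, and it is the best rule whose output lies in the pool. By Theorem 1, its success probability is at least that of any bandwidth-$B$ architecture, minus $18\kappa L^2B/N$.

**Joint training.** A fusion module may be trained on all the banks together. We allow an arbitrary trainer that sees every bank and, before the query is drawn, sets $T\ge1$ bits of parameters. Equivalently, it selects one of $2^T$ architectures.

**Theorem 2** (Robustness to Joint Training)**.** *Suppose that the banks are independent and that each of the $2^T$ workspace architectures has bandwidth $B\ge\log_2K$. Then*

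$$\mathbb P(\hat\mu=\mu^*,\ R>N)\le65\,L^2B\Big(\frac1N+\frac TK\Big).$$

Thus no training objective evades the shortlist principle while $BT\ll K$.

## 3 Capacity Theory: Bandwidth Controls the Load

Let the $d$ coordinates of $(k_{\mu^*},z)$ be i.i.d. copies of a random vector $(X_1,\dots,X_L,Z)\sim P$. Put $I_S:=I(X_S;Z)$, measured in nats, and assume $I_{[L]}<\infty$. We take $K=\lceil e^{\alpha d}\rceil$ and $d\to\infty$, with $L$ and $P$ fixed.

A class of architectures has *critical load* $\alpha_c$ if two statements hold. For $\alpha<\alpha_c$, some sequence in the class retrieves the target with probability tending to one. For $\alpha>\alpha_c$, every sequence does so with probability tending to zero. Our algorithms use only a rounded cue of $O(d)$ bits, so giving the cue to every modality does not affect $\alpha_c$.

**Networks.** Let messages travel only along the links of a connected undirected graph on $[L]$. Link $e$ has *rate* $r_e\ge0$ if, for each cue, its complete two-way history takes at most $2^{B_e}$ values, where $B_e\le e^{r_ed+o(d)}$. Rate zero already allows any polynomial amount of traffic. Let $r(S)$ be the largest rate of a link leaving $S$, with $r([L]):=0$.

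**Theorem 3** (Capacity of a Network)**.** *Suppose that the law $P_X$ of $(X_1,\dots,X_L)$ has a finite sharing constant. Then*

$$\alpha_c=\max_{v\in[L]}\ \min_{S\ni v}\ \{I_S+r(S)\}=\min_{\mathcal P}\ \max_{C\in\mathcal P}\ \{I_C+r(C)\},\tag{2}$$

*where $\mathcal P$ ranges over the partitions of $[L]$.*

The first expression describes the optimal algorithm. A group $S$ can reduce the candidates to about $e^{(\alpha-I_S)d}$, and it recruits a neighbour when this list fits through a link. Retrieval succeeds if some seed $v$ eventually recruits everyone. The second expression describes the obstruction: a partition in which no group can export its list.

**Unequal access to a workspace.** In a workspace, modality $a$ has *rate* $r_a$ if, with the cue and the other banks fixed, the record takes at most $2^{B_a}$ values, where $B_a\le e^{r_ad+o(d)}$. This holds when $a$ writes $B_a$ bits on a fixed schedule. Order the modalities so that $r_1\ge\dots\ge r_L\ge0$.

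For a law $Q$ of $(X_1,\dots,X_L,Z)$, let $J(Q):=D(Q\,\|\,P_X\otimes P_Z)$, where $D$ is relative entropy. For $0\le s<a\le L$, let $Q_{s,a}$ be the marginal of $Q$ on $(Z,X_1,\dots,X_s,X_a)$. Define, recursively in $a$,

$$U_{s,a}(q):=\inf_{Q:\ Q_{s,a}=q}\ \max\Big\{r_a+J(Q),\ \max_{s<b<a}U_{s,b}(Q_{s,b})\Big\},\tag{3}$$

omitting the inner maximum when $a=s+1$.

Call $P_X$ *regular* if it has a density $g$ with respect to some product probability measure $\nu=\bigotimes_a\nu_a$, with $g\ge\varepsilon>0$ and $\mathbb E_Pg^\theta<\infty$ for some $\theta>0$. The three ensembles above are regular.

**Theorem 4** (Capacity of a Workspace)**.** *If $P_X$ is regular, then*

$$\alpha_c=\min\Big\{I_{[L]},\ \min_{0\le s<L}\ \max_{a>s}\ U_{s,a}(P_{s,a})\Big\}.\tag{4}$$

*Every load below $\alpha_c$ is attained in $O(L^2)$ rounds. For independent banks, the inner maximum equals $\max_{a>s}\{r_a+I_{[s]\cup\{a\}}\}$.*

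To read (3), suppose that the first $s$ keys of every candidate are public. Then $U_{s,a}(q)$ is the load up to which modality $a$ can afford to name all remaining candidates with empirical statistics $q$, after the modalities with higher rates have named theirs. A list helps even when it misses the target, because its members can then be discarded. We call such a list a *veto*.

## 4 Examples

**Example 1: Gaussian mTAM.** In mTAM, layer $a$ works with effective keys mixed by the row-normalized adjacency matrix $\bar A$. Their covariance is $M\otimes I_d$ with $M=\bar A\Gamma\bar A^\top$, where $\Gamma$ is the cross-modal covariance of the raw keys. Assume $M\succ0$, and let the cue be the target plus Gaussian noise of variance $\sigma^2$. Then

$$I_S=\frac12\log\frac{\det M_{SS}}{\det V_{SS}},\qquad V:=(M^{-1}+\sigma^{-2}I)^{-1}.$$

The full posterior is the softmax of $\sigma^{-2}\sum_a(\langle z^{(a)},k^{(a)}_\mu\rangle-\frac12\|k_\mu^{(a)}\|^2)$. Hence one CSA step with a norm bias attains $I_{[L]}$. If all links have rate $r$, then on every connected graph

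$$\alpha_c=\min\{I_{[L]},\ r+\max_aI_a\}.$$

For $M=I$ we have $I_S=|S|I_1$. A polynomial bottleneck then loses a factor $L$ in the critical load. Approaching the load $LI_1$ costs $K^{1-1/L+o(1)}$ bits. Fagin (1999) obtained the same exponent for merging independent ranked lists under a restricted access model.

**Example 2: Graph design.** By (2), only a maximum-rate spanning tree matters. Suppose again that $I_S=|S|I_1$. A path whose $j$-th link has rate $(L-j)I_1$ attains the full load $LI_1$. Conversely, in any network attaining it, the $j$-th widest link has rate at least $(L-j)I_1$. To see this, grow $S$ from the best seed along widest links.

**Example 3: Sparse and hierarchical retrieval.** Agliari et al. (2026a) propose such retrieval as a route to large $K$. Preprocess each bank separately into an index of any size, and let an adaptive search read $B$ bits in total. This is a workspace architecture, because the cue and the bits already read determine the next address. By Theorem 1, it must read $\Omega(N/(\kappa L^2))$ bits to find, with constant probability, a target that lies outside every top-$N$ list.

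**Example 4: Binding by veto.** Let $X_1,X_2$ be standard Gaussians with correlation $\gamma\in(0,1)$. Let $Z=X_2-\gamma X_1+\xi$, with independent standard Gaussian noise $\xi$. Bank 1 is independent of the cue, so $I_1=0$. Take a workspace with $r_1=I_2$ and $r_2=0$. Above the load $I_2$, neither modality can afford its own shortlist. Nevertheless $\alpha_c>I_2$. Indeed $I_{\{1,2\}}>I_2$, and

$$U_{0,2}(P_{0,2})=\min_{Q_{0,2}=P_{0,2}}\max\{J(Q),\ I_2+D(Q_{0,1}\|P_{X_1}\otimes P_Z)\},$$

where the minimum is attained (Appendix E.1). We have $J(Q)>I_2$ unless $Q=P_{X_2,Z}P_{X_1|X_2}$. Under that law $\operatorname{Cov}(X_1,Z)=\gamma(1-\gamma^2)\ne0$, so the second term exceeds $I_2$.

The distractors that mislead bank 2 are also correlated with the cue in bank 1, while the target is not. Modality 1 can therefore veto them.

## 5 Conclusion, Limitations & Future Work

Agreement between modalities costs $\log_2K$ bits. Agreement on the correct prototype, at loads that no single bank supports, costs a power of $K$. Theorems 3 and 4 determine the trade-off exactly.

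**Positioning.** The lower bounds build on the conditional information method and Hellinger inequalities of Bar-Yossef et al. (2004) and Jayram (2009). Lemmas 1 and 2 are versions of their tools. For independent banks, Theorem 1 is close to the distributed data processing inequality of Braverman et al. (2016) and can be obtained by their method. Theorem 2 uses the known reduction from advice to repeated queries (Aaronson, 2005; Chung et al., 2020). To our knowledge, the correlated case of Theorem 1 and the formulas (2) and (4) are new. They rest on the variance inequality (1), on nested records at different rates, and on a block-by-block replacement argument, respectively.

**Limitations & future work.** Singular covariances $M$ are not covered. Neither are networks of one-way links: these can copy banks to overlapping groups of nodes, which destroys the product structure we use. Theorem 2 needs independent banks and $BT\ll K$. Some restriction on $T$ is necessary, since a large enough trained module can store every bank. Finally, we charge for communication only, and our algorithms scan whole banks locally.

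## References

S. Aaronson. Limitations of quantum advice and one-way communication. *Theory of Computing*, 1:1–28, 2005.

E. Agliari, A. Barra, A. Ladiana, and A. Lepre. Thermodynamic binding: Freezing chimeric states in multi-modal associative memories. 2026a.

E. Agliari, A. Barra, A. Ladiana, and A. Lepre. Exponential capacity in multilayer hetero-associative neural networks. arXiv:2607.29554, 2026b.

C. Amiraz, R. Krauthgamer, and B. Nadler. Distributed sparse normal means estimation with sublinear communication. *Information and Inference*, 2022.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4):702–732, 2004.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

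A. Chattopadhyay, J. Radhakrishnan, and A. Rudra. Topology matters in communication. In *FOCS*, 2014.

K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. In *FOCS*, 2020.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

R. Fagin. Combining fuzzy information from multiple systems. *J. Comput. Syst. Sci.*, 58(1):83–99, 1999.

S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*, 21:364–379, 1941.

A. Goyal et al. Coordination among neural modules through a shared global workspace. In *ICLR*, 2022.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

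S. Lovett and J. Zhang. Streaming lower bounds and asymmetric set-disjointness. arXiv:2301.05658, 2023.

C. Lucibello and M. Mézard. Exponential capacity of dense associative memories. *Phys. Rev. Lett.*, 132:077301, 2024.

A. Nagrani, S. Yang, A. Arnab, A. Jansen, C. Schmid, and C. Sun. Attention bottlenecks for multimodal fusion. In *NeurIPS*, 2021.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NeurIPS*, 2014.

F. Willems, T. Kalker, J. Goseling, and J.-P. Linnartz. On the capacity of a biometrical identification system. In *ISIT*, 2003.

H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 28(1):100–113, 1975.

## A Pseudocode

Both algorithms round every coordinate to a fixed finite alphabet. Each list entry therefore costs $O(d)$ bits. They abort if a list exceeds its budget.

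**Algorithm 1** (Shortlist relay, with seed $v$ and margin $\eta$)**.** Start with $S=\{v\}$ and $\mathcal L=[K]$.

1. Modality $v$ keeps the indices $\mu\in\mathcal L$ with $\Lambda_S(k_\mu^S,z)>e^{(I_S-\eta)d}$. Both quantities refer to the rounded variables.
2. If $S=[L]$, output a member of $\mathcal L$.
3. Otherwise, choose a widest link leaving $S$. Along the links chosen so far, $v$ sends $\mathcal L$ to the new endpoint, which returns its keys for these indices. Add this endpoint to $S$ and go to step 1.

**Algorithm 2** (Shortlists with vetoes)**.** Put $\mathcal A_{s,a}:=\{q:U_{s,a}(q)\le\alpha\}$. Start with $s=0$ and $\mathcal L=[K]$. While $s<L$:

1. Let $s'$ be the least $a>s$ with $P_{s,a}\notin\mathcal A_{s,a}$.
2. For $a=s+1,\dots,s'$ in turn, modality $a$ names every $\mu\in\mathcal L$ for which the empirical law of the coordinates of $(z,k_\mu^{[s]},k_\mu^{(a)})$ is farther than $\delta_{s,a}$ from $\mathcal A_{s,a}$. If $a<s'$, these indices are deleted from $\mathcal L$. If $a=s'$, they become the new $\mathcal L$.
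3. Modalities $1,\dots,s'$ post their keys for $\mathcal L$. Set $s:=s'$.

Finally, output the member of $\mathcal L$ with the largest rounded likelihood ratio.

## B Notation Table

| Symbol | Meaning |
|---|---|
| $\mathsf P$ | Law of a prototype |
| $P$ | Joint law of one coordinate of the target and cue |
| $\Lambda_S$, $I_S$ | Likelihood ratio and information of the banks in $S$ |
| $R$ | Best single-modality rank of the target |
| $\kappa$ | Sharing constant |
| $r(S)$ | Rate of the widest link leaving $S$ |
| $x_Cy$ | Prototype equal to $x$ in the modalities of $C$ and to $y$ elsewhere |
| $h$, $u$ | Probe distance and success probability (Appendix C.2) |

## C Formal Derivations: The Shortlist Principle

### C.1 The standard ensembles

Inequality (1) says that the squared maximal correlation of $k$ and $W$ is at most $1-1/\kappa$. For a family of independent pairs, the maximal correlation is the largest of those of the pairs (Witsenhausen, 1975). In particular, a sharing constant for one coordinate is valid for all $d$. For a bivariate Gaussian, the maximal correlation is the absolute value of the correlation (Gebelein, 1941).

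For independent banks, take $W$ constant and $g=1$.

For Gaussian keys, write $X=W+\sqrt{\lambda_{\min}}\,\xi$, with $\xi$ standard Gaussian and independent of $W$. In an eigenbasis of $M$, the pairs $(X_i,W_i)$ are independent, with squared correlations $1-\lambda_{\min}/\lambda_i$. This gives the stated $\kappa$. With $\nu=\mathcal N(0,\lambda_{\min}I)$, the density $g$ is a constant times the exponential of a nonnegative quadratic form. Hence $P_X$ is regular.

For finite alphabets, take $\nu$ uniform and $\varepsilon=\min g$. Regularity is immediate. With probability $\varepsilon$, draw $X\sim\nu$ and set $W=*$. Otherwise, draw $X$ from the normalized remainder $P_X-\varepsilon\nu$ and set $W=X$. Then $\mathbb E\operatorname{Var}(f\mid W)=\varepsilon\operatorname{Var}_\nu f\ge(\varepsilon/\max g)\operatorname{Var}_Pf$.

### C.2 Probing a single prototype

A *record* $\tau$ is either the content of the workspace, or $\hat\mu$ together with the histories of some links. It *separates* $C\subseteq[L]$ if, for each cue, every event $\{\tau=t\}$ is the intersection of an event about the banks in $C$ and an event about the other banks.

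A workspace record separates every $C$. A network record separates $C$ if it includes all links leaving $C$. In both cases, once the messages across the cut are prescribed, each side can check alone that it produces its part of $t$.

Fix any latent variable $W$ that makes the keys conditionally independent, and draw i.i.d. pairs $(W_\mu,k_\mu)$. Fix a cue $z$ and a prototype value $x$. Choose $\mu$ uniformly, overwrite $k_\mu$ with $x$, and run the architecture on $z$. Let $\Pi_x$ be the resulting law of $(\mu,(W_{\mu'})_{\mu'\ne\mu},\tau)$.

Let $\psi_x$ be the square root of the density of $\Pi_x$ with respect to the law of its first two components times counting measure. It is a unit vector in $L^2$. Define

$$h(x,y):=\|\psi_x-\psi_y\|\le\sqrt2,\qquad u(x):=\Pi_x(\hat\mu=\mu).$$

Both depend on $z$. The Hellinger distance $h$ cannot increase when part of the record is discarded. For every $z$,

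$$\mathbb P(\hat\mu=\mu^*\mid z,k_{\mu^*}=x)=u(x),\qquad\mathbb E_{y\sim\mathsf P}\,u(y)=\frac1K,\qquad u(x)\le2u(y)+2h(x,y)^2.\tag{5}$$

The second identity holds because overwriting with a fresh sample leaves the banks independent of $\mu$. The inequality follows from the triangle inequality in $L^2$ on $\{\hat\mu=\mu\}$.

**Lemma 1** (Cut and Paste)**.** *If $\tau$ separates $C$, and $A\cap C=\emptyset$, then*

$$h(x_Cy,y)^2\le2h(x,y)^2,\qquad h(x_{A\cup C}\,y,y)\le h(x_Ay,y)+h(x_Cy,y).$$

*Proof.* Separation and conditional independence give $\psi_x=F_xG_x$. Here $F_x\ge0$ depends on $x$ only through its keys in $C$, and $G_x\ge0$ only through its other keys. Since $G_xG_y\le\frac12(G_x^2+G_y^2)$,

$$\langle\psi_x,\psi_y\rangle\le\tfrac12\langle\psi_x,\psi_{y_Cx}\rangle+\tfrac12\langle\psi_{x_Cy},\psi_y\rangle\le\tfrac12+\tfrac12\langle\psi_{x_Cy},\psi_y\rangle.$$

As $h^2=2-2\langle\cdot,\cdot\rangle$, this is the first claim.

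The inner product $\int F_xF_yG_xG_y$ is unchanged when its two arguments exchange their keys in $C$. Hence $h(x_{A\cup C}\,y,y)=h(x_Ay,x_Cy)$. The triangle inequality gives the second claim. □

**Lemma 2** (One Prototype Has Little Influence)**.** *Fix $z$, and let $x,x'$ be two prototypes that are conditionally i.i.d. given $W$.*

*(i) If $\tau$ takes at most $2^B$ values, then $\mathbb E\,h(x,x')^2\le2B/K$. If $W$ also satisfies (1), then $\mathbb E\,h(\tilde x,y)^2\le2\kappa B/K$ for independent $\tilde x,y\sim\mathsf P$.*

*(ii) If $\tau$ takes at most $2^{B_b}$ values whenever all banks but $b$ are fixed, then $\mathbb E\,h(x,x'_{\{b\}}x)^2\le2B_b/K$.*

*Proof.* Write $\mathbf W=(W_\mu)_\mu$. The prototypes are independent given $\mathbf W$, so $\sum_\mu I(k_\mu;\tau\mid\mathbf W)\le H(\tau)\le B$. Recall that $D(p\|q)\ge\|\sqrt p-\sqrt q\|^2$, and that the mean minimizes the expected squared distance. Therefore

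$$\frac BK\ge\mathbb E\,D\big(\Pi_x\,\big\|\,\mathbb E[\Pi_x\mid W]\big)\ge\mathbb E\operatorname{Var}(\psi_x\mid W)=\tfrac12\mathbb E\,h(x,x')^2.$$

Applying (1) to each coordinate of $\psi$ in an orthonormal basis gives $\mathbb E\,h(\tilde x,y)^2=2\operatorname{Var}\psi\le2\kappa B/K$.

For (ii), let $\mathbf k^{-b}$ denote all the other banks. Given $\mathbf W$, they are independent of bank $b$. Hence

$$\sum_\mu I(k_\mu^{(b)};\tau\mid\mathbf W,k_\mu^{-b})\le\sum_\mu I(k_\mu^{(b)};\tau\mid\mathbf W,\mathbf k^{-b})\le H(\tau\mid\mathbf k^{-b})\le B_b.$$

Now repeat the argument of (i), conditioning on $(W,x^{-b})$ instead of $W$. □

### C.3 Nested records

**Proposition 1.** *Let $C_1,\dots,C_m$ partition $[L]$. Let $\tau_1,\dots,\tau_m$ be records, each containing the next. Suppose that $\tau_i$ separates $C_i$ and takes at most $2^{B_i}$ values for each cue. Then, for all $\lambda_i>0$,*

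$$\mathbb P\big(\hat\mu=\mu^*,\ \Lambda_{C_i}\le\lambda_i\text{ for all }i\big)\le\frac2K+\frac{8\kappa m}K\sum_i\lambda_iB_i.$$

*Proof.* Let $h_i$ be the distance associated with $\tau_i$. Put $x=k_{\mu^*}$, and let $\tilde x,y\sim\mathsf P$ be fresh independent samples. Set $A_i=C_1\cup\dots\cup C_i$. For $i\ge2$, Lemma 1 and $h_i\le h_{i-1}$ give

$$h_i(x_{A_i}y,y)\le h_i(x_{C_i}y,y)+h_{i-1}(x_{A_{i-1}}y,y).$$

Summing and applying Cauchy–Schwarz, we get $h_m(x,y)^2\le m\sum_ih_i(x_{C_i}y,y)^2$.

The $i$-th term involves the target only through its keys in $C_i$. A change of measure, followed by Lemmas 1 and 2, therefore gives

$$\mathbb E\big[h_i(x_{C_i}y,y)^2;\ \Lambda_{C_i}\le\lambda_i\big]\le\lambda_i\,\mathbb E\,h_i(\tilde x_{C_i}y,y)^2\le\frac{4\kappa\lambda_iB_i}K.$$

The claim now follows from (5). □

*Proof of Theorem 1.* We may assume $N<K$. Put $\lambda=2K/N$. Given $z$, a distractor has $\Lambda_a(k_\mu^{(a)},z)>\lambda$ with probability at most $1/\lambda$, by Markov's inequality. The number of such distractors is binomial with mean at most $N/2$. By Chebyshev's inequality, it reaches $N$ with probability at most $2/N$. Hence

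$$\mathbb P\big(R>N,\ \max_a\Lambda_a>\lambda\big)\le2L/N.\tag{6}$$

Apply Proposition 1 to the singletons, with every $\tau_i$ equal to the workspace record and every $\lambda_i=\lambda$. Adding (6) gives

$$\frac{2L}N+\frac2K+\frac{16\kappa L^2B}N\le\frac{18\kappa L^2B}N.\qquad\square$$

### C.4 Joint training

In this subsection $\mathsf P$ is a product measure. A query is *won* if $\hat\mu=\mu^*$ and $\max_a\Lambda_a\le\lambda$.

**Lemma 3** (Perturbed Banks)**.** *Suppose that the banks are independent of one another, with a joint law whose relative entropy from $\mathsf P^{\otimes K}$ is at most $\Delta$. Keep the cue channel and the functions $\Lambda_S$ unchanged. Then an architecture of bandwidth $B$ wins with probability at most*

$$\frac{4+16L^2\lambda B+6(L+1)\Delta}{K}.$$

*Proof.* Let $\omega=(\mu^*,k_1,\dots,k_{\mu^*-1})$. Given $\omega$, the target $x$ has a product density $f=\prod_af_a$ with respect to $\mathsf P$. The chain rule gives $\mathbb E\,D(f\mathsf P\|\mathsf P)\le\Delta/K$.

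Redefine $\Pi_x$ as the law of the record on cue $z$, given $\omega$ and $k_{\mu^*}=x$. It still factorizes over the banks, so Lemma 1 applies. Given $\omega$, let $\tilde x,y$ be independent samples from $f\mathsf P$. For fixed $z$, the chain rule gives $\sum_\mu I(k_\mu;\tau\mid k_1,\dots,k_{\mu-1})\le B$. As in Lemma 2, it follows that $\mathbb E\,h(\tilde x,y)^2\le2B/K$. Also $\mathbb E\,u(y)\le1/K$ for fixed $z$.

Let $\mathcal G$ be the event that $f$ and all $L$ products $\prod_{b\ne a}f_b$ are at most 2 at $x$. A law with density $\phi$ has relative entropy at least $\mathbb E[\log\phi-1+1/\phi]$, with the expectation taken under that law. The integrand is nonnegative, and it exceeds $1/6$ when $\phi>2$. Hence $\mathbb P(\mathcal G^c)\le6(L+1)\Delta/K$.

Given $\omega$, the pair $(x,z)$ has density $f\Lambda_{[L]}$ with respect to the product of $\mathsf P$ and the original cue law. Restricted to $\mathcal G$, its $z$-marginal has density at most 2. Restricted to $\mathcal G\cap\{\Lambda_a\le\lambda\}$, its $(x^{(a)},z)$-marginal has density at most $2\lambda f_a$. Therefore

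$$\mathbb E[u(y);\mathcal G]\le\frac2K,\qquad\mathbb E\big[h(x_{\{a\}}y,y)^2;\ \mathcal G,\ \Lambda_a\le\lambda\big]\le\frac{8\lambda B}K.$$

Conclude with $u(x)\le2u(y)+2L\sum_ah(x_{\{a\}}y,y)^2$. □

*Proof of Theorem 2.* Put $\lambda=2K/N$, and let $\delta$ be the winning probability of the trained system. By (6), we may assume $\delta\ge2/K$.

Pose $T$ independent queries to the same banks. By Jensen's inequality, all are won with probability at least $\delta^T$. Hence one fixed architecture wins all of them with probability at least $(\delta/2)^T\ge K^{-T}$. For this architecture, there is an $i\le T$ such that the event $E$ of winning the first $i-1$ queries satisfies

$$\mathbb P(E)\ge K^{-T},\qquad\mathbb P(\text{query }i\text{ is won}\mid E)\ge\delta/2.$$

Let $\xi$ list the targets, target keys and cues of the first $i-1$ queries, and let $\sigma$ list their records. Together these determine $E$. Given $(\xi,\sigma)$, the prototypes not yet targeted are i.i.d. samples conditioned on an event that factorizes over the banks. Their banks are thus independent, with relative entropy $\Delta=-\log\mathbb P(\sigma\mid\xi)$. Since $\mathbb E\,e^\Delta\le2^{TB}$, Jensen's inequality gives

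$$\mathbb E[\Delta\mid E]\le\log(2^{TB}K^T)\le2TB.$$

The new target repeats an old one with probability at most $T/K$. Otherwise it is uniform on the $K'$ remaining indices, an event of probability $K'/K$, and Lemma 3 applies with $K'$ in place of $K$. Thus

$$\frac\delta2\le\frac{T+4+16L^2\lambda B+12(L+1)TB}K.$$

This gives $\delta\le64L^2B/N+(34+24L)TB/K$. Adding (6) proves the theorem. □

## D Formal Derivations: Capacity of a Network

*Proof of Theorem 3.* Write $c(S)=I_S+r(S)$.

**The two expressions agree.** Every $v$ lies in a block of every partition, so the first expression is at most the second.

For the reverse inequality, let $S_v$ minimize $c$ among the sets containing $v$. Let $C_v$ be the component of $v$ in the graph of links with rate greater than $r(S_v)$. Then $C_v\subseteq S_v$ and $r(C_v)\le r(S_v)$, so $c(C_v)\le c(S_v)$. Components of nested graphs are nested or disjoint. The maximal sets among the $C_v$ therefore form a partition, whose value is at most $\max_vc(S_v)$.

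**Failure above $\alpha_c$.** Choose a partition and $\eta>0$ with $c(C_i)<\alpha-2\eta$ for every block. Order the blocks so that $r(C_1)\ge\dots\ge r(C_m)$.

Let $\tau_i$ consist of $\hat\mu$ and the histories of all links with rate at most $r(C_i)$. These records are nested, $\tau_i$ separates $C_i$, and $B_i\le e^{r(C_i)d+o(d)}$.

Take $\lambda_i=e^{(I_{C_i}+\eta)d}$. By the law of large numbers, $\Lambda_{C_i}\le\lambda_i$ for all $i$ with probability tending to one. The bound of Proposition 1 is at most $e^{-\eta d+o(d)}$. Hence the success probability tends to zero.

**Retrieval below $\alpha_c$.** Mutual information is the supremum of its values over finite quantizations. We can therefore choose a seed $v$, a rounding and $\eta>0$ such that the rounded variables satisfy $\alpha<c(S)-2\eta$ for all $S\ni v$.

Run Algorithm 1. Denote its successive groups, filtered lists and links by $S_j$, $\mathcal L_j$ and $e_j$. The target passes every test with probability tending to one. By Markov's inequality, the expected number of distractors in $\mathcal L_j$ is at most

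$$e^{(\alpha-I_{S_j}+\eta)d}\le e^{(r(S_j)-\eta)d}.$$

With probability tending to one, it follows that $|\mathcal L_j|\le1+e^{r_{e_j}d}$ for $j<L$, and that $\mathcal L_L=\{\mu^*\}$. Link $e_j$ carries only the data for $\mathcal L_j$ and its later sublists, so its budget is respected. Forwarding the answer to modality 1 costs $O(d)$ bits. □

## E Formal Derivations: Capacity of a Workspace

This appendix proves Theorem 4. Throughout, $\alpha_c$ denotes the right-hand side of (4).

### E.1 Retrieval below the critical load

Neither the retrieval problem nor (3) changes under Borel isomorphisms of the individual alphabets. We may therefore assume that each of $X_1,\dots,X_L,Z$ takes values in $[0,1]$.

Equip laws with the Wasserstein-1 distance for the supremum norm. The space of laws is then compact, taking marginals is continuous, and $J$ is lower semicontinuous. By induction, each $U_{s,a}$ is lower semicontinuous and the infimum in (3) is attained. In particular, each $\mathcal A_{s,a}$ is compact. The distance to an empty set is taken to be $\infty$.

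Let $\alpha<\alpha_c$. Then the index $s'$ in Algorithm 2 exists for every $s<L$. Fix one pass of the loop, and drop $s$ from $\mathcal A_{s,a}$ and $\delta_{s,a}$. For $s<a\le s'$, define the closed set

$$\mathcal F_a=\big\{Q:\ \operatorname{dist}(Q_{s,a},\mathcal A_a)\ge\delta_a/2,\quad\operatorname{dist}(Q_{s,b},\mathcal A_b)\le2\delta_b\ \text{ for }s<b<a\big\}.$$

Fix $\delta_a>0$. If the earlier $\delta_b$ are zero, then (3) shows that $\mathcal F_a$ misses the compact set $\{J\le\alpha-r_a\}$. By compactness, the same holds when they are positive and small enough.

First choose $\delta_{s'}>0$ with $2\delta_{s'}<\operatorname{dist}(P_{s,s'},\mathcal A_{s'})$. Then choose $\delta_{s'-1},\dots,\delta_{s+1}>0$ in turn, small enough that

$$\inf_{\mathcal F_a}J>\alpha-r_a\qquad(s<a\le s').$$

Finally, choose a rounding whose error is at most half of every tolerance in every pass, and for which the rounded $I_{[L]}$ still exceeds $\alpha$.

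The empirical law of the target and cue converges to $P$. With probability tending to one, the target is therefore named by $s'$ and by no earlier modality in the pass.

A distractor and the cue have i.i.d. coordinates with law $P_X\otimes P_Z$. If $a$ names the distractor, its unrounded empirical law lies in $\mathcal F_a$. Sanov's theorem (Dembo & Zeitouni, 1998, Theorem 6.2.10) bounds the probability of this closed set by $\exp(-d\inf_{\mathcal F_a}J+o(d))$. The expected number of distractors named by $a$ is thus $o(e^{r_ad})$.

So every list fits its budget with probability tending to one. Step 3 also fits, because $r_b\ge r_{s'}$ for $b\le s'$.

At the end, for small $\eta>0$, the target's rounded likelihood ratio exceeds $e^{(\alpha+\eta)d}$ with probability tending to one. By Markov's inequality, some distractor does so with probability at most $e^{-\eta d}$. The output is therefore correct with probability tending to one. There are at most $L$ passes, each with $O(L)$ rounds.

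### E.2 Failure above the critical load

Let $x=k_{\mu^*}$. For $0\le s\le L$, let $o$ be the prototype that keeps the keys $x^{[s]}$ and redraws the others from $\mathsf P(\cdot\mid x^{[s]})$, ignoring the cue. Write $P^s$ for the law of one coordinate of $(o,z)$. Then $J(P^s)=I_{[s]}$, and $(o,z)$ has density $\Lambda_{[s]}$ with respect to the product of its marginals. By (5), for any latent variable and any $\lambda$,

$$\mathbb E\,u(o)\le\mathbb P(\Lambda_{[s]}>\lambda)+\lambda/K.$$

Hence $\mathbb E\,u(o)\to0$ whenever $\alpha>I_{[s]}$. Taking $s=L$ settles the case $\alpha>I_{[L]}$.

In the remaining case, there is an $s<L$ with $U_{s,a}(P_{s,a})<\alpha$ for all $a>s$. By data processing, this implies $\alpha>I_{[s]}$. By (5), it suffices to find a latent variable for which $h(x,o)\to0$ in probability.

**Step 1: A finite family of laws.** Unfolding (3) gives a finite set $\mathcal T$ of pairs $(a,Q)$ with $a>s$, and an $\eta>0$, such that:

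- (a) For each $a>s$, some $(a,Q)\in\mathcal T$ has $Q_{s,a}=P_{s,a}$.
- (b) Every $(a,Q)\in\mathcal T$ has $r_a+J(Q)<\alpha-3\eta$.
- (c) If $(a,Q)\in\mathcal T$ and $s<b<a$, some $(b,Q')\in\mathcal T$ has $Q'_{s,b}=Q_{s,b}$.

Each of these laws agrees with $P$ on $Y:=(Z,X_1,\dots,X_s)$, so $J(Q)\ge J(P^s)$.

For each such $Q$, and for $Q=P^s$, we have $D(Q\|\nu\otimes P_Z)=J(Q)+\mathbb E_Q\log g$. This is finite, by the entropy inequality $\theta\,\mathbb E_Q\log g\le J(Q)+\log\mathbb E_Pg^\theta$. Let $c_0$ bound these finitely many divergences. Fix an integer $n$ with

$$\big(2c_0+\log(1/\varepsilon)\big)/n<\eta,$$

and split the $d$ coordinates into $n$ blocks of lengths $\ell_i=d/n+O(1)$.

**Step 2: The latent variable.** Generate a prototype as follows. Choose a block $i$ uniformly, and draw all coordinates outside it from $P_X$. With probability $\varepsilon^{\ell_i}$, draw block $i$ from $\nu^{\otimes\ell_i}$ and call it hidden. Otherwise, draw it from the normalized remainder $P_X^{\otimes\ell_i}-\varepsilon^{\ell_i}\nu^{\otimes\ell_i}$.

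Let $W$ reveal everything except the contents of a hidden block. The prototype has law $\mathsf P$, and its keys are independent given $W$.

For a block $i$ and a modality $b$, define a reference law for triples $(z,w,w')$:

- The cue $z$ has its usual law and is independent of $(w,w')$.
- The coordinates of $w$ are independent, with law $\nu$ in block $i$ and $P_X$ elsewhere.
- $w'$ is obtained from $w$ by redrawing block $i$ of key $b$ from $\nu_b$.

Restricting Lemma 2(ii) to the event that block $i$ is hidden gives

$$\mathbb E_{\rm ref}\,h(w,w')^2\le2n\,\varepsilon^{-\ell_i}B_b/K.\tag{7}$$

**Step 3: Replacing one block of one key.** Fix $(a,Q)\in\mathcal T$. Given $(z,x^{[s]})$, draw a prototype $v^Q$ coordinatewise from $Q(\cdot\mid Y)$, independently of $o$. Let $v^{Q,i}$ equal $v^Q$ on the first $i$ blocks and $o$ on the rest.

Fix $i\ge1$ and $b\ge a$. Put $w=v^{Q,i-1}$, and obtain $w'$ from it by copying block $i$ of key $b$ from $v^Q$. We claim that

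$$h(w,w')\to0\quad\text{in probability}.\tag{8}$$

The triple $(z,w,w')$ has independent coordinates under both its actual law and the reference law. The relative entropy per coordinate is $J(Q)$ before block $i$ and $J(P^s)\le J(Q)$ after it. Inside block $i$, it equals

$$D(P^s\|\nu\otimes P_Z)+\mathbb E\,D(Q_{X_b|Y}\|\nu_b)\le2c_0.$$

By the law of large numbers, the likelihood ratio is at most $e^{(J(Q)+2c_0/n+\eta)d}$ with probability tending to one. By (7), the expectation of $h(w,w')^2$ on this event is at most

$$\exp\Big[d\Big(J(Q)+r_b-\alpha+\eta+\frac{2c_0+\log(1/\varepsilon)}n+o(1)\Big)\Big].$$

This tends to zero by (b), because $r_b\le r_a$. That proves (8).

**Step 4: Induction.** Call $(Q,i,b)$ *silent* if $h\big((v^{Q,i})_{\{b\}}o,\ o\big)\to0$ in probability. This property depends on $Q$ only through $Q_{s,b}$. By the two parts of Lemma 1, $h(v^{Q,i},o)\to0$ if and only if $(Q,i,b)$ is silent for every $b>s$.

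We show that $h(v^{Q,i},o)\to0$ for all $(a,Q)\in\mathcal T$ and all $i\le n$. We use induction on $a$ and, for fixed $a$, on $i$. The case $i=0$ is trivial. For $i\ge1$, there are two kinds of modality $b$.

- If $s<b<a$, silence follows from (c) and the induction on $a$.
- If $b\ge a$, take $w,w'$ as in Step 3. The induction on $i$ gives $h(w,o)\to0$, so (8) gives $h(w',o)\to0$. Key $b$ of $w'$ equals key $b$ of $v^{Q,i}$. The first part of Lemma 1 therefore gives silence.

The number of induction steps does not depend on $d$, so this completes the induction.

Take $i=n$ and use (a). For every $b>s$, we obtain $h(x_{\{b\}}o,o)\to0$ in probability. Lemma 1 then gives $h(x,o)\le\sum_{b>s}h(x_{\{b\}}o,o)\to0$, as required.

### E.3 Independent banks

Data processing gives $U_{s,a}(P_{s,a})\ge r_a+I_{[s]\cup\{a\}}$.

For the reverse bound on the maximum over $a$, extend $P_{s,a}$ to a law $Q$ by drawing the remaining keys independently from their marginals. Then $J(Q)=I_{[s]\cup\{a\}}$, and $Q_{s,b}=P^s_{s,b}$ for $s<b<a$. Using $P^s$ at every level of (3) gives

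$$U_{s,b}(P^s_{s,b})\le r_{s+1}+I_{[s]}\le r_{s+1}+I_{[s+1]}.$$

Hence $\max_{a>s}U_{s,a}(P_{s,a})=\max_{a>s}\{r_a+I_{[s]\cup\{a\}}\}$. This completes the proof of Theorem 4. □
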